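# A THRESHOLD FOR COMPOSING POSITIVE DISTRIBUTIONS FROM TWO-DIMENSIONAL ONES

Claude

*Autonomous unpublished manuscript*

Sequential composition of two-dimensional distributions yields only Bayesian models on forests. We ask how much is gained by allowing arbitrary parentheses. We consider strictly positive distributions on $n\ge4$ variables with $d\ge2$ values each, and allow no auxiliary variables. If $d\le\binom{n-3}{2}$, a single expression whose terms have at most two variables represents all such distributions having no interaction of order $n$. Terms with $n-1$ variables can do no better. If $d\ge\binom n2$, almost none of these distributions can be represented, or approximated arbitrarily well, even by terms with $n-2$ variables. For binary variables the first conclusion holds for every $n$, and the shortest such expression has $\Theta(2^n)$ terms.

*Keywords:* Bayesian model, compositional expression, compositional model, log-linear model, representation power

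*Classification:* 05B35, 60E99, 62H17, 68T37

## 1. INTRODUCTION

The composition operator of Jiroušek [5] assembles a multidimensional probability distribution from distributions on few variables. When it is applied from left to right, its representation power is known. Jiroušek and Kratochvíl [6] showed that sequential expressions generate all Bayesian models, and Malvestuto [8] proved that the two formalisms are equivalent. The correspondence respects the size of the building blocks: terms with at most $k$ variables correspond to vertices with at most $k-1$ parents. Arbitrarily parenthesized expressions were introduced in [7]. Those that are regular produce no new distributions [8, Lemma 6.2], but the others may have composition schemes with no closed form [8, Section 4].

We study the following question.

> Which strictly positive distributions can be composed from $k$-dimensional ones, if parentheses are unrestricted and no variable may be added?

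Suppose that there are $n\ge4$ variables with $d\ge2$ values each. Terms with fewer than $n$ variables never produce a log-linear interaction of order $n$. We prove three results.

- If $d\le\binom{n-3}2$, this is the only restriction, already for $k=2$. One expression serves for all the distributions concerned (Theorem 5.1).
- If $d\ge\binom n2$, then even for $k=n-2$ almost every distribution with no interaction of order $n$ is out of reach, however long the expression (Theorem 5.3).
- If $d=2$, the first conclusion holds for all $n$, and $\Theta(2^n)$ terms are necessary and sufficient (Theorem 6.2).

Thus two-dimensional terms become as powerful as $(n-1)$-dimensional ones at $n=\sqrt{2d}+O(1)$. For each $d$, at most three values of $n$ remain undecided.

To our knowledge, the closest earlier results concern marginals of pairwise models. Younes [12] used one hidden binary variable for each higher interaction, treating the interactions from the highest order downwards. Montúfar and Rauh [10] let one hidden variable control several interactions and used covering designs to save variables. Section 6 adapts both ideas. Those constructions add exponentially many variables and sum them out of the result. Here the variables of the target distribution must serve as working space for one another, and the threshold measures when there is enough of it. We also use the S-sets of Montúfar [9], and an encoding by pairs of variables similar in spirit to the quadratizations of Anthony et al. [1].

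Section 2 fixes notation. Section 3 reduces the construction of expressions to the existence of certain maps, called liftings, which are built in Section 4. Section 5 proves both sides of the threshold and compares the result with Bayesian models. Section 6 treats binary variables, and Section 7 lists what remains open.

## 2. PRELIMINARIES

Throughout, $V$ is a set of $n\ge3$ variables, each taking the values $0,\dots,d-1$, where $d\ge2$. The set of configurations of $X\subseteq V$ is $\mathbf X$. A distribution is *positive* if it vanishes nowhere. A statement in square brackets stands for $1$ if it is true and for $0$ otherwise, and $|\cdot|_\infty$ is the maximum norm.

### 2.1. Interaction spaces

Let $F(X)$ be the space of real functions on $\mathbf V$ that depend only on the variables in $X$. A *monomial on* $T$ is a product $\prod_{A\in T}[A=a_A]$ with every $a_A\neq0$. The monomials on the subsets of $X$ form a basis of $F(X)$.

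Let $H_k(X)$ be the sum of the spaces $F(T)$ with $T\subseteq X$ and $|T|\le k$, and write $H_k=H_k(V)$. If $|X|=N$, the dimension of $H_k(X)$ is
$$\nu(N,k)=\sum_{j=0}^k\binom Nj(d-1)^j .$$

For $u\in F(X)$, let $\langle u\rangle_X$ be the distribution on $X$ proportional to $\exp u$. We omit the subscript when $X=V$. The *$k$-interaction model*
$$\mathcal E_k=\{\langle u\rangle:u\in H_k\}$$
has dimension $\nu(n,k)-1$. The members of $\mathcal E_{n-1}$ are the positive distributions with *no interaction of order $n$*.

### 2.2. Marginals

For $S\subseteq V$ and $u\in F(V)$, define two members of $F(S)$ by
$$M_Su(\mathbf x)=\log\sum_{\mathbf y}\exp u(\mathbf x,\mathbf y),\qquad \mu_Su(\mathbf x)=\max_{\mathbf y}u(\mathbf x,\mathbf y),$$
where $\mathbf y$ ranges over the configurations of $V\setminus S$. For $u,t\in F(V)$ and $w\in F(S)$ we have
$$M_S(u+w)=M_Su+w, \tag{1}$$
$$|M_S(u+t)-\mu_St|_\infty\le|u|_\infty+n\log d. \tag{2}$$

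The next lemma turns control of maxima into exact control of marginals.

**Lemma 2.1.** Let $P$ be a linear projection of $F(S)$ onto a subspace $L$. Let $w\mapsto t_w$ be a continuous map from $L$ to $F(V)$ such that $P\mu_St_w=w$. Then for all $u\in F(V)$ and $z\in L$ there is $w\in L$ with $PM_S(u+t_w)=z$.

*Proof.* The continuous map $w\mapsto z+w-PM_S(u+t_w)$ is bounded, by (2). It therefore sends some closed ball of $L$ into itself, and has a fixed point by Brouwer's theorem. □

### 2.3. Compositional expressions

We follow the terminology of [8]. The composition of positive distributions $f_1(X)$ and $f_2(Y)$ is
$$f_1\triangleright f_2=f_1f_2/f_2^{\downarrow X\cap Y}.$$
Its marginal on $X$ is $f_1$. In logarithmic form,
$$\langle g\rangle_X\triangleright\langle h\rangle_Y=\langle g+h-M_{X\cap Y}h\rangle_{X\cup Y}. \tag{3}$$

A *compositional expression* is a non-empty set of variables, or has the form $(\theta')\triangleright(\theta'')$ for two compositional expressions. The occurrences of sets are its *terms*, and their union is its *frame*. The expression is *sequential* if all compositions are performed from left to right.

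An *interpretation* assigns a distribution to each term, independently for different occurrences of a set. Performing the compositions, when they are defined, gives its *value*. The *model* generated by an expression is the set of its values.

The support of a value is the join of the supports of the assigned distributions [8, Section 3.4]. Hence the positive values are exactly the values of interpretations by positive distributions, and we only need (3).

The *order* of an expression is the largest size of a term, and its *length* is the number of terms. Let $\mathcal C_k$ be the set of positive values of all expressions with frame $V$ and order at most $k$.

**Lemma 2.2.** $\mathcal C_{n-1}\subseteq\mathcal E_{n-1}$.

*Proof.* We use induction on the length. An expression with frame $V$ and order less than $n$ has the form $(\theta')\triangleright(\theta'')$. Let its operands have the values $\langle g\rangle_X$ and $\langle h\rangle_Y$.

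If $X=V$, the value is $\langle g\rangle$ and the induction hypothesis applies. Otherwise $g$ and $M_{X\cap Y}h$ lie in $H_{n-1}$. So does $h$, trivially if $Y\ne V$ and by induction if $Y=V$. Now apply (3). □

## 3. SCHEDULES AND LIFTINGS

### 3.1. Two moves

Let $\iota(S)$ be a sequential expression whose terms are the singletons of $S$. Interpreted by uniform distributions, it has the value $\langle0\rangle_S$.

Suppose that $\theta$ has frame $V$ and value $\langle u\rangle$. By (3), we can change $u$ in two ways.

- *Addition at $X$.* Given $w\in F(X)$, form $X\triangleright(\theta)$ and interpret the new term by $\langle w+M_Xu\rangle_X$. This replaces $u$ by $u+w$.
- *Normalization at $S$.* Form $(\iota(S))\triangleright(\theta)$ and interpret the new terms uniformly. This replaces $u$ by $u-M_Su$.

Both moves replace a marginal, as in iterative proportional fitting [4]. Starting from $\iota(V)$ and making one addition at each $k$-element set, we obtain
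$$\mathcal E_k\subseteq\mathcal C_k. \tag{4}$$
In particular $\mathcal C_{n-1}=\mathcal E_{n-1}$. Normalization uses only singletons, yet it can create higher interactions.

**Example 3.1.** Let $A,B,C,D$ be binary, and consider
$$AD\triangleright\Big(BD\triangleright\Big(CD\triangleright\big(((A\triangleright B)\triangleright C)\triangleright((AD\triangleright BD)\triangleright CD)\big)\Big)\Big).$$
Interpret the last three terms so that $D$ is uniform and each of $A,B,C$ equals $1$ with probability $1/2$ given $D=0$, and with probability $2/3$ given $D=1$. Their composition is $\langle u\rangle$ with $u\in F(AD)+F(BD)+F(CD)$.

Normalize at $ABC$, and use the first three terms to subtract $u$. The result is $\langle-M_{ABC}u\rangle$, which is proportional to $1/(27+8\cdot2^{a+b+c})$. The variable $D$ is now independent of the others. An interaction on $ABC$ remains, since $91\cdot43^3\ne35\cdot59^3$.

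A *schedule* is a finite list of additions at two-element sets and normalizations at arbitrary non-empty sets. It specifies the sets but not the functions to be added. Applied to $\iota(V)$, a schedule gives one expression with frame $V$ and order at most two.

A subspace $L$ of $F(V)$ is *attainable* if there is one schedule that, for all $u\in F(V)$ and $w\in L$, takes $u$ to $u+w$ under a suitable choice of the added functions. Concatenating schedules shows that a sum of attainable subspaces is attainable. In particular, $H_2$ is attainable.

### 3.2. Liftings

Let $S\subset V$ have size $s$, where $3\le s\le n-1$, and put $W=V\setminus S$. A *lifting* of $S$ is a map $\rho:\mathbf S\to\mathbf W$ whose graph $G\subseteq\mathbf V$ has the following properties:

- **(L1)** some $Q\in H_{s-1}$ vanishes on $G$ and is at least $1$ outside $G$;
- **(L2)** every real function on $G$ is the restriction of a member of $H_{s-1}$.

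In the terminology of [9], $G$ is an S-set of $\mathcal E_{s-1}$.

**Lemma 3.2.** If $S$ has a lifting and $H_{s-1}$ is attainable, then $F(S)$ is attainable.

*Proof.* By (L2) there is a linear map $\Lambda:F(S)\to H_{s-1}$ with $(\Lambda w)(\mathbf x,\rho(\mathbf x))=w(\mathbf x)$. Put
$$t_w=\Lambda w-2|\Lambda w|_\infty\,Q\in H_{s-1}.$$
At $(\mathbf x,\rho(\mathbf x))$ this function equals $w(\mathbf x)\ge-|\Lambda w|_\infty$. Outside $G$ it is at most $-|\Lambda w|_\infty$. Hence $\mu_St_w=w$, and Lemma 2.1 applies with $L=F(S)$.

Given $u\in F(V)$ and $z\in F(S)$, we can therefore choose $t\in H_{s-1}$ with $M_S(u+t)=-z$. Run a schedule for $H_{s-1}$, normalize at $S$, and run the schedule again:
$$u\ \longmapsto\ u+t\ \longmapsto\ u+t+z\ \longmapsto\ u+z .$$
The resulting schedule does not depend on $u$ or $z$. □

## 4. CONSTRUCTION OF LIFTINGS

In this section we assume that
$$d\le\binom{n-3}2, \tag{5}$$
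so that $n\ge6$. We write $m=|W|=n-s$ and denote a configuration of $W$ by $(y_1,\dots,y_m)$.

To verify (L2), we identify functions on $G$ with members of $F(S)$. The restrictions already include $H_{s-1}(S)$. It is thus enough to obtain the indicators of the configurations of $S$ that have no zero entry.

### 4.1. Sets of three variables

**Lemma 4.1.** Under (5), every three-element set has a lifting.

*Proof.* Since $d\le\binom m2$, we can assign distinct pairs $(i_c,j_c)$, with $1\le i_c<j_c\le m$, to the values $c=0,\dots,d-1$. Define $\rho(a,b,c)$ by
$$y_{i_c}=a,\qquad y_{j_c}=b,\qquad y_l=0\ \text{ for all other }l .$$

*Proof of (L2).* Let $a',b'\ne0$. On $G$, the function $[y_{i_{c'}}=a'][y_{j_{c'}}=b']$ is the indicator of $(a',b',c')$, because two non-zero positions determine $c$.

*Proof of (L1).* Let $e(1),\dots,e(d-1)$ be the standard basis of the Euclidean space $\mathbb R^{d-1}$, and let $e(0)=0$. Put
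$$Q_1=\sum_l[l\notin\{i_c,j_c\}][y_l\ne0]+\Big|\sum_le(y_l)-e(a)-e(b)\Big|^2,$$
$$Q_2=\sum_l l\,e(y_l)\cdot\big(e(a)-e(b)\big)-i_c|e(a)|^2+j_c|e(b)|^2-\sum_{l<l'}(l'-l)\,e(y_l)\cdot e(y_{l'}).$$
Both functions lie in $H_2$. The function $Q_1$ takes non-negative integer values. It vanishes exactly when $(y_{i_c},y_{j_c})$ is $(a,b)$ or $(b,a)$ and all other $y_l$ are zero.

In the first case, the first sum in $Q_2$ equals
$$i_c|e(a)|^2-j_c|e(b)|^2+(j_c-i_c)\,e(a)\cdot e(b),$$
so $Q_2=0$. Exchanging $y_{i_c}$ and $y_{j_c}$ changes only that sum, and gives
$$Q_2=(j_c-i_c)|e(a)-e(b)|^2,$$
which is at least $1$ if $a\ne b$. Hence $Q=(1+|Q_2|_\infty)Q_1+Q_2$ satisfies (L1). □

### 4.2. Sets of four variables

**Lemma 4.2.** Under (5), every four-element set has a lifting.

*Proof.* Now $d\le\binom{m+1}2$. Assign distinct pairs $(i_c,j_c)$ with $1\le i_c<j_c\le m+1$ to the values $c$. Define $\rho(a,b,c,z)$ by setting $y_{i_c}=a$, setting $y_{j_c}=b$ if $j_c\le m$, and setting all other $y_l$ to zero.

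*Proof of (L1).* Take
$$Q=\sum_{l=1}^m\Big([l=i_c][y_l\ne a]+[l=j_c][y_l\ne b]+[l\notin\{i_c,j_c\}][y_l\ne0]\Big)\in H_3 .$$

*Proof of (L2).* Consider $(a',b',c',z')$ with $a',b'\ne0$, and let $(i,j)=(i_{c'},j_{c'})$. If $j\le m$, its indicator is the restriction of $[y_i=a'][y_j=b'][z=z']$.

Suppose that $j=m+1$. On $G$ we have
$$[y_i=a']=[i_c=i][a=a']+[j_c=i][b=a'].$$
So the restriction of $[y_i=a'][b=b'][z=z']$ is the sum of the indicators of $(a',b',c,z')$ over all $c$ with $i_c=i$, plus a function that does not depend on $a$. That function lies in $H_3(S)$. Every $c\ne c'$ in the sum has $j_c\le m$, so its indicator has already been obtained. Subtraction leaves the indicator of $(a',b',c',z')$. □

### 4.3. Larger sets

For larger sets we obtain liftings from a dimension count.

**Lemma 4.3.** Let $N=n-2$. Under (5), we have $\nu(N,j)\ge d^{j+1}$ for $2\le j\le N-2$.

*Proof.* Put $q=d-1$ and $a_j=\binom Njq^j$. The ratio $a_{j-1}/a_j$ increases with $j$. Hence so do
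$$\frac{\nu(N,j)}{a_j}=\sum_{i=0}^j\frac{a_{j-i}}{a_j}\qquad\text{and}\qquad\frac{\nu(N,j-1)}{\nu(N,j)}=1-\frac{a_j}{\nu(N,j)} .$$
Thus $\log\nu(N,j)$ is concave in $j$, and it suffices to check the two ends of the range.

For $j=2$, we have $N\ge4$ and $\binom N2=\binom{N-1}2+N-1\ge q+3$. Therefore
$$\nu(N,2)\ge1+3q+(q+3)q^2=d^3.$$

For $j=N-2$, we have $\nu(N,N-2)=d^N-q^{N-1}(d+N-1)$. The claim is then equivalent to $(d/q)^{N-2}\ge1+(N-1)/d$. By the binomial series and (5),
$$\Big(1-\frac1d\Big)^{-(N-2)}\ge1+\frac{N-2}d+\binom{N-1}2\frac1{d^2}\ge1+\frac{N-1}d .$$
This completes the proof. □

We use Rado's theorem [11]: from finitely many finite sets of vectors one can choose linearly independent representatives, one from each set, if and only if any $p$ of the sets together span a space of dimension at least $p$.

**Lemma 4.4.** Under (5), every set $S$ of size $s$ with $5\le s\le n-1$ has a lifting.

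*Proof.* Remove two variables $A,B$ from $S$, leaving a set $R$ of size $r=s-2$. Then $|R\cup W|=N=n-2$ and $3\le r\le N-1$. Let $K=H_{r-1}(R\cup W)$.

For $J\subseteq\mathbf R$, let $\mathrm{rk}(J)$ be the dimension of the span of the evaluation functionals on $K$ at the points of $J\times\mathbf W$. Put $\delta(J)=\mathrm{rk}(J)-|J|$. Then $\delta(\emptyset)=0$, and Lemma 4.3 gives
$$\delta(\mathbf R)=\nu(N,r-1)-d^r\ge0.$$

We now apply a standard symmetry argument. Since
$$\delta(J\cup J')+\delta(J\cap J')\le\delta(J)+\delta(J'),$$
the sets minimizing $\delta$ are closed under union. So there is a unique largest minimizer. Permuting the values of each variable in $R$ preserves $K$, hence $\delta$, and hence this minimizer. These permutations act transitively on $\mathbf R$, so the minimizer is $\emptyset$ or $\mathbf R$. Consequently $\delta\ge0$ everywhere.

By Rado's theorem there is a map $\rho:\mathbf R\to\mathbf W$ such that the evaluations at the points $(\mathbf x,\rho(\mathbf x))$ are linearly independent on $K$. Thus every member of $F(R)$ agrees on the graph of $\rho$ with a member of $K$.

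Regard $\rho$ as a map on $\mathbf S$ that ignores $A$ and $B$. The space $F(S)$ is spanned by products of members of $F(R)$ and $F(AB)$. Products of members of $K$ and $F(AB)$ lie in $H_{r+1}=H_{s-1}$. This proves (L2). For (L1), take
$$Q=\sum_l[y_l\ne\rho_l(\mathbf x_R)]\in H_{r+1},$$
where $\rho_l$ is the $l$th coordinate of $\rho$. □

## 5. REPRESENTATION POWER

### 5.1. Variables with few values

Call an expression *universal* if it has frame $V$ and order at most two, and its positive values are exactly the members of $\mathcal E_{n-1}$.

**Theorem 5.1.** If $d\le\binom{n-3}2$, there is a universal expression. In particular,
$$\mathcal C_2=\mathcal C_3=\dots=\mathcal C_{n-1}=\mathcal E_{n-1}.$$

*Proof.* The space $H_2$ is attainable. Suppose that $H_{s-1}$ is attainable, where $3\le s\le n-1$. By Lemmas 4.1, 4.2 and 4.4, every $s$-element set $S$ has a lifting. By Lemma 3.2 the spaces $F(S)$ are attainable, and so is their sum $H_s$.

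Hence $H_{n-1}$ is attainable. Applying its schedule to $\iota(V)$ gives an expression whose values include all of $\mathcal E_{n-1}$. By Lemma 2.2 it has no other positive values. □

### 5.2. Variables with many values

The proof of Lemma 3.2 used interactions of order $k$ to control a marginal on $k+1$ variables. Some control of this kind is necessary for every expression, whatever its length or shape.

**Lemma 5.2.** Let $\langle u\rangle_Z$ be a value of an expression of order at most $k$ with frame $Z\subseteq V$, where $|Z|>k$. Then there are a set $S\subseteq Z$ of size $k+1$ and a function $t\in H_k(Z)$ such that the marginal of $\langle u+t\rangle_Z$ on $S$ is uniform.

*Proof.* We use induction on the length. The expression is not a single term, so we can write $\langle u\rangle_Z=\langle g\rangle_X\triangleright\langle h\rangle_Y$ in terms of the values of its operands.

*Case 1: $|X|>k$.* Take $S\subseteq X$ and $t\in H_k(X)$ for the left operand. The marginal of $\langle u\rangle_Z$ on $X$ is $\langle g\rangle_X$, so that of $\langle u+t\rangle_Z$ is $\langle g+t\rangle_X$. The same $S$ and $t$ therefore work.

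*Case 2: $|X|\le k$.* By (3), $u-h\in F(X)\subseteq H_k(Z)$. If $|Y|\le k$, then $u\in H_k(Z)$ and we take $t=-u$ and any $S$. Otherwise take $S\subseteq Y$ and $t'\in H_k(Y)$ for the right operand, and put $t=t'+h-u$. Then $\langle u+t\rangle_Z=\langle h+t'\rangle_Z$ has the marginal $\langle h+t'\rangle_Y$ on $Y$, and hence a uniform marginal on $S$. □

A subset of $\mathcal E_j$ is *thin* if it lies in a semialgebraic set of dimension less than $\dim\mathcal E_j$. We use two standard facts [2, Chapter 2]. The image of a semialgebraic set under a rational map is semialgebraic and has no larger dimension. Taking the closure preserves semialgebraicity and dimension. In particular, almost every member of $\mathcal E_j$ lies outside the closure of a given thin set.

**Theorem 5.3.** Let $2\le k\le n-2$ and $\nu(n,k)<d^{k+1}$. The latter inequality holds whenever $d\ge\binom nk$. Then $\mathcal C_k\cap\mathcal E_j$ is thin in $\mathcal E_j$ for all $j$ with $k<j\le n$, and $\mathcal C_k\ne\mathcal C_{k+1}$.

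In particular, if $n\ge4$ and $d\ge\binom n2$, then $\mathcal C_{n-2}$ is thin in $\mathcal E_{n-1}$, and $\mathcal C_2\neq\mathcal C_3$.

*Proof.* For a set $S$ of size $k+1$, let $L_S$ be the span of the monomials in $H_j$ that do not belong to $F(S)$. Then $H_j=L_S\oplus F(S)$ and $\dim L_S=\nu(n,j)-d^{k+1}$.

Let $\langle u\rangle\in\mathcal C_k$ with $u\in H_j$. By Lemma 5.2, there are such a set $S$ and some $t\in H_k$ for which $M_S(u+t)$ is constant. Write $u+t=v+w$ with $v\in L_S$ and $w\in F(S)$. By (1), $w=-M_Sv$ up to a constant, so
$$\langle u\rangle=\langle v-M_Sv-t\rangle .$$

The right-hand side is a rational function of the exponentials of the monomial coefficients of $v$ and $t$. It does not depend on the constant coefficient of $t$. For fixed $S$, it thus ranges over a semialgebraic set of dimension at most
$$\nu(n,j)-d^{k+1}+\nu(n,k)-1<\dim\mathcal E_j .$$
There are finitely many choices of $S$, so $\mathcal C_k\cap\mathcal E_j$ is thin. Taking $j=k+1$ and using (4) gives $\mathcal C_k\ne\mathcal C_{k+1}$.

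The space $H_k$ is the sum of $\binom nk$ spaces of dimension $d^k$, all of which contain the constants. Hence $\nu(n,k)<\binom nkd^k$, so $d\ge\binom nk$ suffices. The last assertion consists of the cases $k=n-2$ and $k=2$, together with Lemma 2.2. □

Let $n_0$ be the least positive integer with $\binom{n_0}2\ge d$. By Theorems 5.1 and 5.3, the equality $\mathcal C_2=\mathcal C_{n-1}$ fails for $4\le n<n_0$ and holds for $n\ge n_0+3$.

### 5.3. Universal expressions vs. Bayesian models

**Corollary 5.4.** Let $d\le\binom{n-3}2$, and let $\theta$ be a universal expression.

(i) The model generated by $\theta$ contains all positive distributions of a Bayesian model on $V$ if and only if no vertex of its dag has $n-1$ parents.

(ii) The positive values of all sequential expressions with frame $V$ and order less than $n$ form a thin subset of the set $\mathcal E_{n-1}$ of positive values of $\theta$.

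*Proof of (i).* If no vertex has $n-1$ parents, each conditional distribution in the factorization involves at most $n-1$ variables. The positive distributions of the Bayesian model then lie in $\mathcal E_{n-1}$.

Suppose that $A$ has $n-1$ parents. Make the parents independent and uniform. Give $A$ a positive non-uniform distribution when they all equal $1$, and the uniform distribution otherwise. The logarithm of the joint distribution has a non-zero coefficient at a monomial on $V$, so the distribution is not in $\mathcal E_{n-1}$.

*Proof of (ii).* In a sequential expression, let $X$ be the last term that introduces a new variable $A$, and let $B\notin X$. Later terms do not change the value. By (3), no monomial involving both $A$ and $B$ occurs in its logarithm. The logarithms therefore lie in finitely many proper subspaces of $H_{n-1}$, each spanned by monomials and containing the constants. □

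## 6. BINARY VARIABLES

Let $d=2$. The monomials are now the products $x^T=\prod_{A\in T}x_A$. The recursion in Theorem 5.1 gives long schedules. We shorten them by tolerating errors in lower coefficients and correcting them later, as in [10, 12].

A *block at $S$* uses some variables outside $S$, called *helpers*. It adds a function $t$ by additions at the pairs consisting of a helper and a variable of $S$. It then normalizes at $S$ and subtracts $t$. Its net effect is
$$u\longmapsto u-M_S(u+t),$$
so it changes only the coefficients of the monomials $x^T$ with $T\subseteq S$.

A *small* block has one helper and a *large* block has three. Either contributes at most $7|S|$ terms. A block *controls* a family of coefficients if, for every $u$, they can be given arbitrary values simultaneously by a choice of $t$.

**Lemma 6.1.** Let $|S|\ge3$. A small block at $S$ controls the coefficient of $x^S$. A large block at $S$ controls the coefficients of $x^S$ and of all $x^{S\setminus\{A\}}$ with $A\in S$.

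*Proof.* Let $x_1,\dots,x_s$ be the coordinates of $S$. Put $b_0=x^S$ and $b_i=\prod_{j\ne i}x_j$ for $1\le i\le s$. For a non-negative vector $\lambda=(\lambda_0,\dots,\lambda_s)$ with sum $\sigma$, put
$$\ell_\lambda(\mathbf x)=\sigma-\sum_{i=1}^s(\sigma-\lambda_i)(1-x_i).$$
This equals $\sigma$ if $\mathbf x$ has no zero, and $\lambda_i$ if its only zero is $x_i$. It is non-positive if $\mathbf x$ has two or more zeros. Hence
$$\max_{y\in\{0,1\}}y\,\ell_\lambda(\mathbf x)=\sum_{i=0}^s\lambda_ib_i. \tag{6}$$

Consider *flipping* $x_p$, that is, replacing it by $1-x_p$. Modulo $H_{s-2}(S)$, this sends $b_0$ to $b_p-b_0$, fixes $b_p$, and sends every other $b_i$ to $-b_i$. In both cases below, $P$ is the projection of $F(S)$ that keeps the monomials to be controlled and discards the others.

For a small block with helper $y$ and $w=cb_0$, take $t_w=y\,\ell_{(|c|,0,\dots,0)}$, with $x_1$ flipped if $c<0$. This is continuous in $c$, and $P\mu_St_w=w$.

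For a large block, let $t$ be a sum of three functions of the form $y\,\ell_\lambda$, each with its own helper and its own vector $\lambda$. Leave the first unflipped, flip $x_1$ in the second, and flip $x_2$ in the third. By (6), $P\mu_St$ is a linear function of the three non-negative vectors.

The range of this function is a convex cone. It contains $b_0,\dots,b_s$, all $-b_i$ with $i\ge1$, and $-b_0=(b_1-b_0)-b_1$. Fix a preimage of each $\pm b_i$. Combining these preimages with the positive and negative parts of the coefficients of $w$ gives a continuous map $w\mapsto t_w$ with $P\mu_St_w=w$.

In both cases Lemma 2.1 completes the proof. □

Cooper, Ellis and Kahng [3, Theorem 9] proved that an $n$-element set has a family $\mathcal K$ of $O(2^n/n)$ subsets such that every subset is obtained from a member of $\mathcal K$ by deleting at most one element.

**Theorem 6.2.** Let $d=2$ and $n\ge3$.

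(i) There is a universal expression of length $O(2^n)$.

(ii) Outside a thin set, no member of $\mathcal E_{n-1}$ is a value of an expression of order at most two and length less than $(2^n-2)/3$.

*Proof of (i).* Use the following schedule.

*Step 1.* Run a small block at every $S$ with $\max(3,n-3)\le|S|\le n-1$, in order of non-increasing size.

*Step 2.* Run a large block at every $S\in\mathcal K$ with $3\le|S|\le n-3$, in order of non-increasing size.

*Step 3.* Make one addition at every pair of variables.

Enough helpers exist in each case. Given a target in $H_{n-1}$, start from $u=0$ and let each block set the coefficients specified in Lemma 6.1 to their target values.

Every coefficient of $x^T$ with $3\le|T|\le n-1$ is set by some block. This happens in Step 1 if $|T|\ge n-3$, and otherwise in Step 2, by the choice of $\mathcal K$.

Once set, such a coefficient stays correct. A later block can change it only if its set $S'$ contains $T$. By the order of the blocks, either $S'=T$, or that block is large and $|S'|=|T|+1$. In both cases the later block sets the coefficient to its target value again.

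The coefficient of $x^V$ stays zero, and Step 3 corrects the coefficients of degree at most two. So the expression is universal, by Lemma 2.2. Its length is $O(n^4)+7n|\mathcal K|=O(2^n)$.

*Proof of (ii).* An interpretation of $l$ terms has at most $3l$ free parameters, and the value depends rationally on them. There are finitely many expressions of each length, and $\dim\mathcal E_{n-1}=2^n-2$. □

## 7. FUTURE RESEARCH

For $d\ge3$, the equality $\mathcal C_2=\mathcal C_{n-1}$ remains to be decided in general for $n=n_0,\,n_0+1,\,n_0+2$. It would be interesting to know whether the necessary conditions $\nu(n,k)\ge d^{k+1}$, $2\le k\le n-2$, are also sufficient.

We determined the order of growth of the shortest universal expression only for $d=2$. For other fixed values of $d$, counting parameters gives the lower bound $\Omega(d^n)$, and we do not know whether it is attained. Distributions with zeros and variables with unequal numbers of values are also left open.

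## REFERENCES

[1] M. Anthony, E. Boros, Y. Crama, and A. Gruber: Quadratic reformulations of nonlinear binary optimization problems. Math. Programming *162* (2017), 115–144.

[2] J. Bochnak, M. Coste, and M.-F. Roy: Real Algebraic Geometry. Springer, Berlin 1998.

[3] J. N. Cooper, R. B. Ellis, and A. B. Kahng: Asymmetric binary covering codes. J. Combin. Theory Ser. A *100* (2002), 232–249. Theorem numbering as in arXiv:math/0309081.

[4] W. E. Deming and F. F. Stephan: On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. Ann. Math. Statist. *11* (1940), 427–444.

[5] R. Jiroušek: Composition of probability measures on finite spaces. In: Proc. 13th Conference on Uncertainty in Artificial Intelligence, Morgan Kaufmann, San Francisco 1997, pp. 274–281.

[6] R. Jiroušek and V. Kratochvíl: Foundations of compositional models: structural properties. Int. J. General Systems *44* (2015), 2–25.

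[7] F. M. Malvestuto: Equivalence of compositional expressions and independence relations in compositional models. Kybernetika *50* (2014), 322–362.

[8] F. M. Malvestuto: Compositional models, Bayesian models and recursive factorization models. Kybernetika *52* (2016), 696–723.

[9] G. Montúfar: Mixture decompositions of exponential families using a decomposition of their sample spaces. Kybernetika *49* (2013), 23–39. arXiv:1008.0204.

[10] G. Montúfar and J. Rauh: Hierarchical models as marginals of hierarchical models. Int. J. Approx. Reasoning *88* (2017), 531–546. arXiv:1508.03606.

[11] R. Rado: A theorem on independence relations. Quart. J. Math. Oxford *13* (1942), 83–89.

[12] L. Younes: Synchronous Boltzmann machines can be universal approximators. Appl. Math. Letters *9* (1996), 109–113.
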